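# A Tetrachotomy for Monadic Datalog Containment on Ordered Trees Using Child, Sibling, and Arbitrary Regular Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frochaux, Grohe, and Schweikardt proved that containment of monadic datalog queries on finite unranked ordered trees is EXPTIME-complete for the axes *firstchild*, *nextsibling*, and *child*. Frochaux and Schweikardt then proved that the *descendant*-axis makes it 2EXPTIME-complete. We treat all MSO-definable axes, where an axis is a binary relation that depends only on the relative position of two nodes. Our base schema consists of the first three axes, the relation "distinct siblings", and the tests *root*, *leaf*, and *lastsibling*. For every fixed finite set of MSO-definable axes added to this schema, containment, equivalence, and emptiness are complete for EXPTIME, coNEXPTIME, EXPSPACE, or 2EXPTIME. All four cases occur, and a decidable criterion tells them apart. For example, adding *following-sibling* gives EXPSPACE, and adding inequality of nodes gives 2EXPTIME.

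## 1 Introduction

The query containment problem (QCP) asks whether every answer to one query is always an answer to another. For monadic datalog on arbitrary finite structures it is 2EXPTIME-complete, by work of Cosmadakis et al. [6] and Benedikt et al. [2].

On finite unranked trees, the complexity depends on the axes that queries may use. For *firstchild*, *nextsibling*, and *child* the problem is EXPTIME-complete, with the lower bound due to Gottlob and Koch [11] and the upper bound to Frochaux, Grohe, and Schweikardt [8]. Frochaux and Schweikardt [10], building on Björklund, Martens, and Schwentick [3], showed that the *descendant*-axis makes it 2EXPTIME-complete. Benedikt et al. [1] obtained a similar lower bound with *child-or-self*.

These results concern individual axes. For conjunctive queries, there are classifications over the standard finite list of XPath axes, both for evaluation [12] and for containment [4]. None of this work says which property of an axis determines its cost in monadic datalog, or whether anything lies between EXPTIME and 2EXPTIME.

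This paper answers both questions for the infinite family of MSO-definable axes. The answer is relative to a base schema, namely that of [8] together with the sibling relation of [9]. Call an axis *layered* if it only compares depths modulo a constant, or only compares the positions of two fixed ancestors within one list of siblings. Every axis that is not layered makes the QCP 2EXPTIME-complete. For layered axes, an arithmetic condition on the permitted distances between siblings decides whether the QCP is complete for EXPTIME, coNEXPTIME, or EXPSPACE (Theorem 2). To our knowledge, the last two classes have not previously been found for this problem.

The 2EXPTIME lower bound shows that a non-layered axis has one of two defects, each of which lets a rule compare addresses. For one defect we adapt the navigation gadgets of [3]. The EXPSPACE lower bound uses the order in which a program derives its facts to hide the part of the input that has not yet been checked. The coNEXPTIME and EXPTIME upper bounds show that, in each list of siblings, one small set of positions supplies the distant witnesses for an entire derivation.

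Section 2 introduces axes and states the classification. Sections 3 and 4 prove the lower bounds, and Section 5 proves the upper bounds. Section 6 collects the results and gives examples. Two routine translations are carried out in the appendix.

## 2 Trees, Axes, and Monadic Datalog

**Trees.** Trees are finite, unranked, and ordered, and their nodes carry labels from a finite alphabet $\Sigma$. As in [10], the schema $\tau_{GK}$ consists of the binary relations **fc** (first child) and **ns** (next sibling) and the unary relations **root**, **leaf**, and **ls** (last sibling). Label predicates are always available. The atom $\mathbf{sib}(x,y)$ says that $x$ and $y$ are distinct and have the same parent. We write $\mathrm{pos}(u)$ for the position of $u$ among its siblings.

**Monadic datalog.** A query is a datalog program with unary intensional predicates, one of which is the query predicate. The associated Boolean query asks whether the root is selected. The QCP receives $\Sigma$ and two queries, both unary or both Boolean, and asks whether $Q_1\subseteq Q_2$ on all trees. Equivalence and emptiness are defined accordingly. We use two known results.

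**Theorem 1.**

1. ([8, Theorem 3]) *The QCP for $\mathrm{mDatalog}(\tau_{GK}\cup\{\mathbf{child}\})$ is in EXPTIME.*
2. ([10, Lemma 4]) *A nondeterministic unranked tree automaton (NTA) can be translated in polynomial time into an equivalent Boolean query of this schema.*

Queries of this schema are closed under conjunction. They can run a word automaton along a list of siblings, using one predicate per state. By recursion along **fc** and **ns**, they can also test that an intensional predicate holds at all nodes.

We write $\mathbf{child}^i(x,y)$ for a chain of $i$ **child**-atoms. For an integer $f$, we write $x+f$ for a variable tied to the position $\mathrm{pos}(x)+f$ by a chain of **ns**-atoms.

**Axes.** Let $z$ be the lowest common ancestor of nodes $u$ and $v$. The *displacement* from $u$ to $v$ is the following triple.

- If $z\in\{u,v\}$, it is $(i,0,k)$, where $u$ and $v$ lie $i$ and $k$ levels below $z$.
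- Otherwise, let $u',v'$ be the children of $z$ on the paths to $u,v$. It is $(i,\mathrm{pos}(v')-\mathrm{pos}(u'),k)$, where $u$ lies $i$ levels below $u'$ and $v$ lies $k$ levels below $v'$.

An *axis* is a set $R$ of displacements, and $R(u,v)$ holds if the displacement from $u$ to $v$ is in $R$. The axis is *regular* if there are $c,m\ge1$ with the following property: whenever a coordinate has absolute value at least $c$, increasing this absolute value by $m$ does not affect membership in $R$. All navigational axes of XPath are regular with $m=1$.

The regular axes are exactly the MSO-definable ones. Indeed, MSO can count up to $c$ and modulo $m$ along branches and lists of siblings. Conversely, for each sign of $j$, the smallest tree realising $(i,j,k)$ is MSO-interpretable in the word $0^i\#1^{|j|}\#0^k$. The words belonging to an MSO-definable axis therefore form a regular language [14], which yields $c$ and $m$.

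Throughout, $\Gamma$ is a fixed finite set of regular axes, $c\geq 2$ and $m$ are constants valid for all of them, and
$$\tau(\Gamma):=\tau_{GK}\cup\{\mathbf{child},\mathbf{sib}\}\cup\Gamma .$$

**Layered axes.** The *slope* of $(i,j,k)$ is $k-i$. Its *height* is $0$ if $j=0$, and $\min(i,k)+1$ otherwise. A set $\Pi\subseteq\mathbb Z$ is *periodic* if $\Pi+p=\Pi$ for some $p\ge1$.

- A *depth axis* consists of all displacements whose slope lies in a given periodic set.
- For $a,b\ge0$ and $J\subseteq\mathbb Z$, the *kinship axis* $\mathrm{Kin}(a,J,b)$ consists of the triples $(a,j,b)$ with $j\in J\setminus\{0\}$ and, if $0\in J$, all displacements of slope $b-a$ and height at most $\min(a,b)$. We call $J$ its *offset set*.

An axis is *layered* if it is of one of these two kinds.

Put $H_J:=\mathrm{Kin}(0,J,0)$. Thus $H_J(u,v)$ says that $u,v$ are equal or siblings and that $\mathrm{pos}(v)-\mathrm{pos}(u)\in J$. Whenever the $a$-th ancestor of $u$ and the $b$-th ancestor of $v$ exist, $\mathrm{Kin}(a,J,b)(u,v)$ says that they are related by $H_J$.

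**Offset sets.** Let $\mathcal J$ consist of the offset sets of the kinship axes in $\Gamma$, together with $\{1\}$ and $\mathbb Z\setminus\{0\}$, which belong to **ns** and **sib**.

A set $J\in\mathcal J$ is *almost periodic* if it differs in finitely many places from a periodic set $\Pi_J$. By regularity, $\Pi_J$ then has period $m$ and agrees with $J$ on all $j$ with $|j|\ge c$. For finite $J$ we have $\Pi_J=\emptyset$.

Otherwise $J$ is *skew*. In that case there is a residue class modulo $m$ such that, of its members $j$ with $|j|\ge c$, the set $J$ contains exactly the positive or exactly the negative ones.

Let $G\subseteq\mathbb Z$ be the group generated by all differences $j-j'$ where $j,j'$ belong to the same *finite* member of $\mathcal J$. We call $\mathcal J$ *tame* if it has no skew member and every infinite $J\in\mathcal J$ satisfies
$$J\subseteq\Pi_J\qquad\text{and}\qquad\Pi_J+G=\Pi_J .$$
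A kinship axis determines its offset set, except that $\mathrm{Kin}(a+1,\{0\},b+1)=\mathrm{Kin}(a,\mathbb Z,b)$. Neither $\{0\}$ nor $\mathbb Z$ affects these conditions.

**Theorem 2.** *Let $\Gamma$ be a fixed finite set of regular axes. Containment, equivalence, and emptiness of unary or Boolean $\mathrm{mDatalog}(\tau(\Gamma))$-queries on finite ordered trees are*

- (a) *2EXPTIME-complete, if some axis in $\Gamma$ is not layered.*

*If all axes in $\Gamma$ are layered, the three problems are*

- (b) *EXPSPACE-complete, if $\mathcal J$ has a skew member;*
- (c) *coNEXPTIME-complete, if $\mathcal J$ has no skew member but is not tame;*
- (d) *EXPTIME-complete, if $\mathcal J$ is tame.*

## 3 2EXPTIME-hardness for Non-layered Axes

**Theorem 3.** *If $\Gamma$ contains an axis that is not layered, then emptiness of Boolean $\mathrm{mDatalog}(\tau(\Gamma))$-queries is 2EXPTIME-hard.*

The reduction follows the general plan of [3, 10]. The axis is needed only for comparing two bits, and we isolate this step.

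A *skeleton* is a tree in which each node carries a bit and has three *slots* $0,1,2$, each of which may hold a child. A *local encoding* replaces each skeleton node by a labeled tree, called its *module*, from a fixed finite collection. The skeleton node is the root of its module, and every skeleton edge becomes a path of one fixed length $M$. A fixed path may be added above the root. Labels record the names of nodes within their modules and any marks that we place on them.

**Lemma 4.** *Let $R$ be regular and not layered. There are a local encoding and conjunctive queries $\mathit{Leq}_{s,t}(x,y)$ over $\tau(\{R\})$ and the marks, constructible in time polynomial in $s+t$, with the following property. If the lowest common ancestor of skeleton nodes $u,v$ lies $s\ge1$ skeleton edges above $u$ and $t\ge1$ above $v$, then $\mathit{Leq}_{s,t}(u,v)$ holds in the encoding iff $\mathrm{bit}(u)\le\mathrm{bit}(v)$.*

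*Proof of Theorem 3.* Acceptance by exponential-space alternating Turing machines is 2EXPTIME-hard [5]. We may assume that configurations are words of length $2^n$, with $n$ polynomial, and that each non-halting configuration has a first and a second successor.

Represent a computation tree by a skeleton as follows. A configuration node keeps its first and second successor, as far as they are present, in slots 1 and 2. Slot 0 holds a *cell tree*, which is a complete binary tree of height $n$ whose left and right children carry the bits 0 and 1. Each of its leaves, called a *cell*, is additionally labeled with an *old* and a *new* symbol. A cell tree thus spells an old and a new word.

An NTA of polynomial size checks that its input encodes such a skeleton and that:

- the topmost new word is the initial configuration;
- every other new word is the first or second successor of the old word in the same cell tree, according to the slot of its configuration node;
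- no state is rejecting, and a configuration node has zero, one, or two successors according to whether its new word is accepting, existential, or universal.

This is possible because each condition on the cells is checked by a word automaton of polynomial size.

We must still verify that each old word, except the topmost, equals the new word of the preceding configuration. For each symbol $\gamma$, take a rule with head $\mathit{Ok}(x)$ whose body requires a cell $x$ with old symbol $\gamma$ and a cell $y$ with new symbol $\gamma$. Using $\mathbf{child}^M$, the body says that the configuration node of $y$ is the skeleton parent of that of $x$. It also names the ancestors $x_i,y_i$ of $x,y$ on level $i$ of their cell trees, and it contains
$$\mathit{Leq}_{i+2,i+1}(x_i,y_i),\quad \mathit{Leq}_{i+1,i+2}(y_i,x_i)\qquad(1\le i\le n).$$
By Lemma 4, these conditions hold iff $x$ and $y$ have the same address.

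Let $\mathit{Ok}$ also hold at the cells of the topmost configuration and at all nodes that are not cells. The query "the NTA accepts and $\mathit{Ok}$ holds everywhere" is nonempty iff the machine accepts. ∎

The proof of Lemma 4 needs a description of the non-layered axes. Let $R_\delta$ be the set of members of $R$ with slope $\delta$.

**Lemma 5.** *A regular axis $R$ is not layered iff one of the following holds.*

- (A) *There are displacements $\sigma,\sigma_1\in R$ and $\sigma_0\notin R$, all of the same slope, such that $\sigma_0$ and $\sigma_1$ have smaller height than $\sigma$.*
- (B) *There are $\delta\ne\delta'$ such that $R_\delta$ and $R_{\delta'}$ are nonempty and the heights in $R_\delta$ are bounded.*

*Proof.* By their definitions, depth axes and kinship axes satisfy neither condition.

Conversely, suppose that neither holds. Since (A) fails, any $R_\delta$ with unbounded heights contains all displacements of slope $\delta$. If every nonempty $R_\delta$ is of this kind, membership in $R$ depends only on the slope. Regularity, applied to triples $(i,1,k)$ with $i,k\ge c$, shows that the set of slopes has period $m$. So $R$ is a depth axis.

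Otherwise some nonempty $R_\delta$ has a maximal height. Since (B) fails, $R=R_\delta$. Since (A) fails, $R$ contains all or none of the displacements of slope $\delta$ and smaller height. So $R$ is a kinship axis. ∎

*Proof of Lemma 4.* We treat the two cases of Lemma 5.

**Case (A).** We give each non-root skeleton node a dummy sibling, its *twin*, and use $R$ to pass the choice between node and twin down a path.

Let $\sigma=(i,j,k)$. Each slope has only one displacement of height 0, so $\sigma$ has height at least 2. Hence $j\ne0$ and $i,k\ge1$.

The module of $u$ starts as a tree with root $u$, a node $b$ at depth $k$, and nodes $a_0,a_1$ at depth $i$ whose displacements to $b$ are $\sigma_0,\sigma_1$. Such a tree exists because $\sigma_0,\sigma_1$ have slope $k-i$ and height at most $\min(i,k)$. Let $g$ be the lowest common ancestor of the distinct nodes $a_0,a_1$, and let $a_0',a_1'$ be its children on the paths to them. Put
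$$e:=\mathrm{pos}(a_0')-\mathrm{pos}(a_1')\ne0,\qquad W:=|e|+|j|+1 .$$

Append $12W$ leaves to the children of $g$. In their middle, choose three nodes spaced $W$ apart as the slots of $u$. The roots of the child modules are identified with these nodes. The *twin* of a slot $p$ is $\bar p:=p+j$. Attach a path of length $k$ below each twin. Place the following marks:

- $X$ on $a_0$ and $a_1$;
- $Y$ on $b$ and on the ends of the paths below the twins;
- $Z$, $A$, and $B$ on all twins;
- $Z$ on $u$, together with $A$ if $\mathrm{bit}(u)=0$ and $B$ if $\mathrm{bit}(u)=1$.

Using $\mathbf{child}^M$, the query names the skeleton path $p_1,\dots,p_s=u$ below the common ancestor. Let $F:=\{\pm W,\pm2W\}$. For each $l$, a variable $\zeta_l$ has mark $Z$, has the same parent as $p_l$, and satisfies
$$\mathbf{sib}(\zeta_l,p_l+f),\quad\mathbf{sib}(\zeta_l,p_l+j+f)\qquad(f\in F).$$
This says exactly that $\zeta_l\in\{p_l,\bar p_l\}$.

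Let $f_0,f_1,f_2$ be the offsets of the three twins from $a_1'$. For each $l<s$, the query contains the following atoms, with fresh variables $\alpha,\alpha',\beta$:
$$\mathbf{child}^i(p_l,\alpha),\ X(\alpha),\ \mathbf{child}^k(\zeta_l,\beta),\ Y(\beta),\ R(\alpha,\beta),\ \mathbf{sib}(\zeta_{l+1},\alpha'+f_r)\quad(r=0,1,2).$$
Here $\alpha'$ is the ancestor-or-self of $\alpha$ on the level of $a_0'$ and $a_1'$. These atoms have two properties.

1. If $\zeta_l=p_l$, then $\beta=b$ in the module of $p_l$. This forces $\alpha=a_1$ and $\alpha'=a_1'$, which excludes exactly the three twins. So $\zeta_{l+1}=p_{l+1}$ is forced, and it is possible.
2. If $\zeta_l=\bar p_l$, we may take $\alpha=a_0$, whose displacement to $\beta$ is $\sigma$. The excluded positions are then the twins shifted by $e$. Since $0<|e|<W$, none of them is a twin. So $\zeta_{l+1}=\bar p_{l+1}$ is possible.

Do the same along the path $q_1,\dots,q_t=v$, with variables $\eta_l$. Finally, add
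$$A(\zeta_s),\quad B(\eta_t),\quad\mathbf{sib}(\eta_1,\zeta_1+f)\qquad(f\in F).$$
The nodes $p_1,q_1$ are distinct slots of one module, and $0<|j|<W$. The last atoms therefore say that exactly one of $\zeta_1,\eta_1$ is a twin.

By property 1, every match has $\zeta_s=u$ or $\eta_t=v$, and hence $\mathrm{bit}(u)=0$ or $\mathrm{bit}(v)=1$. Conversely, if $\mathrm{bit}(u)=0$, choose the skeleton nodes on the first path and the twins on the second. If $\mathrm{bit}(v)=1$, do the opposite.

**Case (B).** Here we generalise the navigation gadget of [3]. Pick $\sigma\in R_\delta$, $\sigma'\in R_{\delta'}$, and a multiple $M$ of $m$ with $M>|\delta-\delta'|$. Fix a tree with nodes $o,a,a',b,b'$ such that

- the displacements from $o$ to $a$ and from $b$ to $o$ are $\sigma$, and
- the displacements from $o$ to $a'$ and from $b'$ to $o$ are $\sigma'$.

In the module of $u$, this tree hangs from $u$ on a path of length $c+1$. Separate paths of length $M$ lead from $u$ to its skeleton children. Let $D$ be the depth of $o$ in the module. Mark $o$ by $O$, $a'$ by $A$, and $b'$ by $B$. In addition, mark $a$ by $A$ if $\mathrm{bit}(u)=0$, and mark $b$ by $B$ if $\mathrm{bit}(u)=1$. Put a path of length $M$ above the whole encoding.

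With $p:=sM+D+\max(\delta,\delta')$ and $q:=tM+D-\min(\delta,\delta')$, the query is
$$\begin{gathered}
\mathbf{child}^D(x,x'),\ O(x'),\ R(x',z_1),\ A(z_1),\ \mathbf{child}^p(z,z_1),\\
\mathbf{child}^D(y,y'),\ O(y'),\ R(z_2,y'),\ B(z_2),\ \mathbf{child}^q(z,z_2).
\end{gathered}$$
We use subscripts to indicate modules. Necessarily $x'=o_u$ and $y'=o_v$.

If $\mathrm{bit}(u)=0$, take $(z_1,z_2)=(a_u,b'_v)$. If $\mathrm{bit}(v)=1$, take $(a'_u,b_v)$. Both chains then start at the same node $z$, which is the common ancestor of $u,v$ or lies $|\delta-\delta'|$ levels above it.

Conversely, in any match, $\mathrm{depth}(z_1)-\mathrm{depth}(z_2)\equiv\delta+\delta'\pmod M$. Copies of $a'$ and $b'$ would give $2\delta'$, which is a different residue. Hence $z_1$ is a copy of $a$ in a module with bit 0, or $z_2$ is a copy of $b$ in a module with bit 1.

Consider the first alternative, and suppose that the module is not that of $u$. The displacement $(i,j,k)\in R$ from $o_u$ to $z_1$ then has $j\ne0$, $i,k\ge c$, and $k-i\equiv\delta\pmod m$. Adding multiples of $m$ to $i$ and $k$ yields members of $R_\delta$ of unbounded height, a contradiction. So $\mathrm{bit}(u)=0$. In the same way, the second alternative gives $\mathrm{bit}(v)=1$. ∎

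## 4 EXPSPACE- and coNEXPTIME-hardness for Layered Axes

**Theorem 6.** *If $\mathcal J$ has a skew member, then emptiness of Boolean $\mathrm{mDatalog}(\tau(\Gamma))$-queries is EXPSPACE-hard.*

**Theorem 7.** *If $\mathcal J$ has no skew member and is not tame, then this problem is coNEXPTIME-hard.*

Both proofs reduce from tiling problems. An instance consists of tiles, horizontal and vertical constraints, a prescribed first and last tile, and a number $n$ in unary. The existence of a correct tiling of width $2^n$ is EXPSPACE-complete if the number of rows is arbitrary, and NEXPTIME-complete if it must be $2^n$ (see [7]).

**Words as trees.** Fix a multiple $M$ of $m$ with $M\ge3c+m$. We write a word on the children of the root, with consecutive *letters* $M$ positions apart, blanks in between, and $M$ blanks at either end. Below every child of the root we attach a path whose length is at least all parameters $a,b$ of the kinship axes in $\Gamma$. On the children of the root, each $H_J$ with $J\in\mathcal J$ is then available: it is **ns**, or **sib**, or is expressed by
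$$\mathbf{child}^a(x,x'),\ \mathbf{child}^b(y,y'),\ \mathrm{Kin}(a,J,b)(x',y').$$

**Rows as words.** A row of tiles $(d_v)_{v\in\{0,1\}^n}$ is written as the word $W_\varepsilon$, where
$$W_v:=\langle_v\ W_{v0}\,W_{v1}\ \rangle_v\quad(|v|<n),\qquad W_v:=\langle_v\ d_v\ \square^{2n+1}\ \rangle_v\quad(|v|=n).$$
The label of a bracket records only its *level* $|v|$ and the last bit of $v$, if any. The letter $d_v$ is the *cell* with *address* $v$, and the letters $\square$ after it form its *pad*.

Such words are described by conditions on adjacent letters and one further condition per level: a closing bracket repeats the bit of the latest opening bracket of its level. So polynomially many automata of polynomial size check the format, and Theorem 1 turns them into a query. A program can also compute the $i$-th address bit of each cell, which is the bit of the latest opening bracket of level $i$.

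*Proof of Theorem 6.* Let $J$ be skew, as witnessed by a residue $\rho$ with $0\le\rho<m$. On letters, the conjunction $\mathbf{sib}(x,y),H_J(x,y+\rho)$ defines the strict left-to-right order or its converse. We may therefore use $<$ on letters.

A tiling is written as the concatenation of its rows. Automata check everything except the vertical constraints. For these, the program visits the cells from left to right, using the following rules.

1. $\mathit{Cur}$ holds at the first cell. If $\mathit{Done}$ holds at a cell, then $\mathit{Cur}$ holds at the next cell of the word.
2. If $\mathit{Cur}$ holds at a cell, then $\mathit{Open}$ holds at all letters of the next row.
3. If $\mathit{Cur}$ holds at a cell whose $i$-th address bit is not $b$, then $\mathit{Free}_{i,b}$ holds on its pad.
4. The test succeeds if $\mathit{Cur}$ holds at a cell of the last row.

For every vertically compatible pair $(d,d')$ there is one rule with head $\mathit{Done}(x)$. Its body requires $\mathit{Cur}(x)$, the tile $d$ at $x$, and a *main chain*
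$$x<l_0<\dots<l_n<y<r_n<\dots<r_0 .$$
For each $1\le i\le n$ and $b\in\{0,1\}$, it also requires an *$(i,b)$-chain*
$$x<l_0<\dots<l_{i-1}<z_{i,b}<r_{i-1}<\dots<r_0 .$$
Every chain has its own copies of the variables $l_k,r_k$. The variables have the following types.

| Variable | Type |
|---|---|
| $l_k$ | opening bracket of level $k$ |
| $r_k$ | closing bracket of level $k$ |
| $z_{i,1}$ | opening bracket of level $i$ with bit 0 |
| $z_{i,0}$ | closing bracket of level $i$ with bit 1 |
| $y$ | cell with tile $d'$ |

Each of these variables must lie on an $\mathit{Open}$ letter of its type. A variable of the $(i,b)$-chain may instead lie on a $\mathit{Free}_{i,b}$ letter; an auxiliary predicate expresses this disjunction. Finally, for every chain and every $i\ge1$ for which it has variables $l_i,r_i$, the body contains
$$\mathbf{sib}(l_i,z_{i,1}),\quad\mathbf{sib}(r_i,z_{i,0}).\tag{$*$}$$
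The program has polynomial size.

Let $x$ be a cell with address $\alpha$. Call the main chain and the $(i,\alpha_i)$-chains *active*.

*Soundness.* Consider the first derivation of $\mathit{Done}(x)$. At this time $\mathit{Cur}$ holds at no cell after $x$. Hence nothing beyond the next row is $\mathit{Open}$, and no letter after $x$ is $\mathit{Free}_{i,\alpha_i}$. In every active chain, all variables therefore have their types, and $l_0,r_0$ are the outer brackets of the next row.

We show by induction on $i$ that, in every active chain containing them, $l_i,r_i$ are the brackets of $\alpha_1\cdots\alpha_i$ in that row. Put $v:=\alpha_1\cdots\alpha_{i-1}$. By the induction hypothesis, $l_i$, $r_i$, and $z_{i,\alpha_i}$ lie between $\langle_v$ and $\rangle_v$.

- If $\alpha_i=1$, then $z_{i,1}$ is $\langle_{v0}$. By $(*)$, $l_i$ is $\langle_{v1}$. Since $l_i<r_i$, the variable $r_i$ is $\rangle_{v1}$.
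- If $\alpha_i=0$, then $z_{i,0}$ is $\rangle_{v1}$. By $(*)$, $r_i$ is $\rangle_{v0}$, and so $l_i$ is $\langle_{v0}$.

Thus $y$ is the cell with address $\alpha$ in the next row, and the vertical constraint at $x$ holds. The test succeeds only after $\mathit{Done}$ has been derived at all cells outside the last row.

*Completeness.* Suppose that $\mathit{Cur}(x)$ and the vertical constraint at $x$ hold. Place the active chains as above. Place all other chains on the pad of $x$, with $l_k$ on its letter $k+1$, the $z$-variable on letter $n+1$, and $r_k$ on letter $2n+1-k$. This satisfies all atoms, so $\mathit{Done}(x)$ is derived.

Hence the query is nonempty iff a correct tiling exists. ∎

*Proof of Theorem 7.* Suppose that the program has computed a bit for every cell. We first construct a conjunctive query $\mathit{Cmp}(x,y)$, for distinct cells $x,y$, that holds if their bits are equal and fails if $\mathrm{bit}(x)=1$ and $\mathrm{bit}(y)=0$. It uses an intensional predicate $A$. Let $J$ be an infinite set that violates tameness.

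*Case 1: there is $j\in J\setminus\Pi_J$.* Then $|j|<c$. Choose $\rho\in\Pi_J$ with $0\le\rho<m$. For every integer $t\ne0$ we have $j+tM\notin J$ and $\rho+tM\in J$. For each cell $u$, derive $A$ at $u+j$ if its bit is 0, and at $u+\rho$ if its bit is 1. Let $\mathit{Cmp}(x,y)$ be
$$A(z),\ H_J(x,z),\ H_J(z,y+j+\rho).$$
A node $z=u+j$ satisfies the two binary atoms iff $u=x$. A node $z=u+\rho$ satisfies them iff $u=y$. So $\mathit{Cmp}(x,y)$ holds iff $\mathrm{bit}(x)=0$ or $\mathrm{bit}(y)=1$.

*Case 2: $\Pi_J+G\ne\Pi_J$.* Some generator of $G$ does not preserve $\Pi_J$. Since $\Pi_J$ is a union of residue classes modulo $m$, there are a finite $J'\in\mathcal J$, elements $j_0,j_1\in J'$, and $\rho\in\Pi_J$ with $0\le\rho<m$, such that $\rho+j_1-j_0\notin\Pi_J$. Derive $A$ at $u+j_{\mathrm{bit}(u)}$ for each cell $u$. Let $\mathit{Cmp}(x,y)$ be
$$H_{J'}(x,x'),\ A(x'),\ H_{J'}(y,y'),\ A(y'),\ H_J(y',x'+\rho).$$
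The first four atoms force $x'=x+j_{\mathrm{bit}(x)}$ and $y'=y+j_{\mathrm{bit}(y)}$. The offset in the last atom has absolute value at least $c$ and is congruent to $\rho+j_{\mathrm{bit}(x)}-j_{\mathrm{bit}(y)}$ modulo $m$. So $\mathit{Cmp}$ behaves as required.

Now write a $2^n\times2^n$ tiling twice, as two words $W_\varepsilon$ with addresses of length $2n$. The first lists it row by row, and the second column by column. Automata check the prescribed tiles and the horizontal constraints in the first copy, and the vertical constraints in the second.

Give each cell the $2n$ bits of its coordinates in the square, and construct $\mathit{Cmp}_i$ for the $i$-th bit. For every cell $x$ of the first copy, require a cell $y$ of the second copy that has the same tile and satisfies $\mathit{Cmp}_i(x,y)$ and $\mathit{Cmp}_i(y,x)$ for all $i$. This holds iff the two copies agree. Hence nonemptiness is NEXPTIME-hard. ∎

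## 5 Matching Upper Bounds

**Theorem 8.** *The QCP for $\mathrm{mDatalog}(\tau(\Gamma))$ is in 2EXPTIME. If all axes in $\Gamma$ are layered, it is in EXPSPACE. It is then in coNEXPTIME if $\mathcal J$ has no skew member, and in EXPTIME if $\mathcal J$ is tame.*

The first statement follows from a standard simulation of automata, given in Appendix A. From now on, all axes are layered. "Polynomial" and "exponential" always refer to the size of the original instance.

We use additional extensional predicates for being a first child and for the depth modulo $m$. We consider three kinds of rules:

- *up-rules* $P(x)\leftarrow\mathbf{child}(x,y),P'(y)$, with $P'$ intensional;
- *down-rules* $P(x)\leftarrow\mathbf{child}(y,x),P'(y)$, with $P'$ intensional;
- *horizontal rules*, whose bodies are connected and consist of unary atoms and atoms $H_J$ with $J\in\mathcal J$.

**Lemma 9.** *An instance of the QCP can be transformed in exponential time into an equivalent instance with Boolean queries $Q_1,Q_2$ that use only such rules. There are polynomially many predicates, each rule has polynomial size, and only polynomially many rules have more than one variable. The head predicate of an up-rule heads no other rule.*

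The proof is in Appendix B. We call the head predicates of up-rules *up-predicates*.

**Reduction to one list of siblings.** We certify $Q_1$ by a derivation and refute $Q_2$ by a set of facts closed under its rules. Local certificates of this kind are familiar from the treatment of two-way automata [6, 15]. We repeatedly use the following *gluing property*: two finite linear orders that agree on their common elements have a common linear extension.

A *profile* consists of the unary extensional data of a node, a set of intensional predicates of $Q_2$, and a repetition-free list of intensional predicates of $Q_1$. There are exponentially many profiles.

A *family* is a sequence of profiles $\pi_0,\pi_1,\dots,\pi_\ell$ with $\ell\ge0$. Position 0 stands for a parent, and the other positions for its children. The *facts* of the family are all $P(p)$ with $P$ in the list of $\pi_p$. A fact is *owned* if $p=0$ and $P$ is an up-predicate, or if $p\ge1$ and $P$ is not. The family is *consistent* if the following hold.

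- (C1) Position 0 is a leaf iff $\ell=0$. No child is a root. Among the children, exactly position 1 is first and exactly position $\ell$ is last. Their depth is that of position 0 plus one, modulo $m$.
- (C2) The sets are closed under the horizontal rules of $Q_2$ on the children, and under its up- and down-rules between parent and children.
- (C3) There is a linear order of the facts, called a *schedule*, that extends every list and in which each owned fact follows from earlier facts by one rule of $Q_1$.

Inductively, a profile is *productive* if it is the parent in a consistent family whose children are all productive. A profile is *initial* if

- it has the extensional data of a root;
- it contains the query predicate of $Q_1$ but not that of $Q_2$; and
- on a single node, its set is closed under the horizontal rules of $Q_2$, and each entry of its list that is not an up-predicate follows from earlier entries by a horizontal rule.

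**Lemma 10.** *$Q_1\not\subseteq Q_2$ iff some initial profile is productive.*

*Proof.* Given a counterexample, take the least fixed point of $Q_2$ and an order of derivation for the least fixed point of $Q_1$. These induce profiles that make every family of the tree consistent and the root initial.

Conversely, unfold a productive initial profile into a finite tree of consistent families. The sets are closed under all rules of $Q_2$, so $Q_2$ rejects. Glue the schedules from the top down, starting with the list of the root. This is possible because each family shares only its parent with the part already treated. In the resulting order every fact follows from earlier ones, so $Q_1$ accepts. ∎

It therefore suffices to solve the *family problem*: given a profile $\pi_0$ and a set $S$ of profiles, is there a consistent family with parent $\pi_0$ and children from $S$? Exponentially many calls to this problem compute all productive profiles. A nondeterministic algorithm instead guesses a sequence of distinct profiles and certifies each from the earlier ones. The case $\ell=0$ is trivial, so assume $\ell\ge1$.

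**Lemma 11.** *The family problem can be solved in exponential space.*

*Proof.* Each $H_J$ is recognised by a fixed word automaton. For a horizontal rule, a product of such automata has exponential size. It reads, at each position, the set of variables placed there. It accepts iff every variable is placed exactly once and all binary atoms hold.

For each state $s$ of this automaton, introduce auxiliary facts $\mathit{Pre}_s(p)$ and $\mathit{Suf}_s(p)$. The first says that $s$ can be reached on positions $1,\dots,p$. The second says that the automaton can accept from $s$ on positions $p,\dots,\ell$. In both, variables may be placed only where their unary atoms hold.

The auxiliary facts at $p$, and the head of the original rule at $p$, can be derived by rules that inspect only $p-1,p,p+1$. A schedule for the original rules exists iff one exists for the new rules after adding some auxiliary facts, regarded as owned. In one direction, insert each auxiliary fact as soon as it is derivable. In the other, unfold the auxiliary facts into a run.

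Now guess the children from left to right. Store the profiles and auxiliary facts at $0,p-1,p,p+1$, with an order on their facts that extends the lists and agrees with the previously stored order. Check (C1) and the owned facts at $p$, and record which owned facts of the parent have been justified. By gluing, this verifies (C3).

For (C2), check up- and down-rules directly, and use the subset construction to exclude violations of horizontal rules. All of this takes exponential space, and Savitch's theorem removes the nondeterminism. ∎

**Kernels.** Assume now that $\mathcal J$ has no skew member. Let $n$ bound the number of variables in a rule, and put
$$w:=nc,\qquad N:=n(4w+1)+1 .$$
A *kernel* of a consistent family with a given schedule is a set $K\subseteq[1,\ell]$ that contains $1$ and $\ell$ and has two properties.

- Each owned fact at 0 follows from an earlier fact at a position in $K$.
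- Each owned fact at $p\ge1$ follows from earlier facts by a rule application within $\{0\}\cup K\cup[p-w,p+w]$.

**Lemma 12.** *There is a kernel of exponential size. If $\mathcal J$ is tame, there is one of polynomial size.*

*Proof.* Consider a horizontal rule with more than one variable, and a match $h$ of its body. We divide its variables into *parts*.

- In the tame case, the parts are the connected components formed by the atoms $H_J$ with finite $J$.
- Otherwise, they are the connected components of the relation $|h(x)-h(y)|<c$.

In either case, the values of a part are within distance $w$ of one another. Fix an order on the variables, and call the value of the first variable of a part its *anchor*.

The *kind* of a part records the rule, the set of variables, and the anchor modulo $m$. In the non-tame case it also records the offsets of all values from the anchor. There are polynomially many kinds in the tame case, and exponentially many otherwise. An *occurrence* of a kind is an assignment to its variables that has the recorded data and satisfies all atoms among these variables. Its *time* is the last fact in the schedule that it uses, or $-\infty$ if it uses none.

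For each kind, sort the anchors of its occurrences by the earliest time of an occurrence anchored there. *Select* the first $N$ anchors, or all if there are fewer. Let $K$ contain every position within distance $w$ of a selected anchor, the positions $1$ and $\ell$, and one witness for each owned fact at 0. This set has the stated size.

Suppose that a match $h$ derives $P(p)$ from earlier facts. The part containing the head variable lies within $[p-w,p+w]$. We move the other parts into $K$, one at a time.

If the anchor of a part is selected, leave it in place. Otherwise there are $N$ selected anchors with occurrences of the same kind and no later time. Each other variable is within distance $2w$ of at most $4w+1$ of these anchors. So one anchor is more than $2w$ away from all other variables. Use its earliest occurrence. The part now lies in $K$, uses only facts before $P(p)$, and is at distance at least $c$ from all other variables.

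Consider an atom $H_J$ between the moved part and another part.

- In the non-tame case, distinct parts are at distance at least $c$ throughout the process. The old offset therefore lay in $\Pi_J$. It has changed by a multiple of $m$.
- In the tame case, $J$ is infinite, so the old offset lay in $J\subseteq\Pi_J$. The anchor has moved by a multiple of $m$. Along an atom with a finite offset set, the movements of the two variables differ by an element of $G$. Hence the offset has changed by an element of $m\mathbb Z+G$.

In both cases, the new offset lies in $\Pi_J$ and has absolute value at least $c$. It therefore lies in $J$, and we still have a match. ∎

**Lemma 13.** *If $\mathcal J$ has no skew member and the family problem has a solution, then it has one of exponential length.*

*Proof.* Take a shortest solution, a schedule, and a kernel $K$ of exponential size. Put $r:=w+c$. For a position $p\ge 1$ at distance more than $r$ from $K$, its *type* consists of

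- the residue of $p$ modulo $m$,
- the profiles on the window $[p-r,p+r]$, and
- the order of the facts on this window and on $K\cup\{0\}$, with window positions named by their offsets from $p$.

The order on the facts of $K\cup\{0\}$ is fixed, and a window inserts polynomially many facts into it. So there are only exponentially many types. Unless $\ell$ is exponentially bounded, there are positions $p<q$ of the same type with no element of $K$ between them. Delete positions $p+1,\dots,q$. We show that the result is consistent, contradicting minimality.

Since the two windows agree, the new sequence coincides with the old one up to position $p+r$. From position $p-r$ onwards, it coincides with the old one shifted left by $q-p$. Condition (C1) and closure under up- and down-rules clearly survive.

Suppose that a horizontal rule of $Q_2$ is violated. The violation uses at most $n$ positions, so it avoids $c$ consecutive positions in $[p-r,p+r]$. Add $q-p$ to all its values to the right of this gap. Profiles are preserved. Offsets across the gap have absolute value at least $c$ and grow by a multiple of $m$. We thus obtain a violation in the old family, which is impossible. This proves (C2).

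For (C3), let $K'$ be the image of $K$ in the new family. The old schedule induces one order on the facts at $\{0\}\cup K'$ and at positions up to $p+r$. Through the shift, it induces another on the facts at $\{0\}\cup K'$ and at positions from $p-r$ onwards. The orders agree on their common facts because $p$ and $q$ have the same type. Glue them.

The parent's owned facts keep their witnesses in $K'$. An owned fact at a child position up to $p$ had a justification within $\{0\}\cup K\cup[1,p+w]$. The deletion affects only offsets to positions of $K$ beyond $q$. These keep their signs and residues, and their absolute values stay above $r-w=c$. So the justification remains valid in the first order. Facts after $p$ are treated symmetrically in the second order. ∎

*Proof of Theorem 8 for layered axes.* Lemma 11 gives the EXPSPACE bound.

If $\mathcal J$ has no skew member, Lemma 13 lets us guess a family and a schedule of exponential size. Trying all $\ell^n$ assignments for each rule verifies consistency in exponential time. So non-containment is in NEXPTIME.

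Now let $\mathcal J$ be tame. For each horizontal rule of $Q_2$ with more than one variable, add the negated head to the body as a unary condition. The matches of the result are the violations of the rule. Define parts, kinds, and occurrences for these bodies as in Lemma 12.

Say that $K$ *covers* an anchor if it contains all child positions within distance $w$ of it. Call $K$ *adequate* if, for each of these kinds, it covers all anchors of occurrences or at least $N$ of them. The replacement argument of Lemma 12, applied to all parts, moves any violation into an adequate set. Moreover, a kernel of polynomial size extends to an adequate kernel of polynomial size.

The following nondeterministic procedure solves the family problem.

1. Guess $\ell$ in binary, within the bound of Lemma 13. Guess a set $K$ of polynomially many positions, their profiles, and an order of the facts on $K\cup\{0\}$.
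2. Check that the parent's owned facts are justified within $K$, and that no horizontal rule of $Q_2$ is violated within $K$.
3. For $p=1,\dots,\ell$, maintain profiles from $S$ on $[p-w,p+w]\cap[1,\ell]$ and an order of the facts on this window and $K\cup\{0\}$. The order must extend the lists. All guesses must agree with step 1 and with the previous window.
4. At each $p$, check (C1), closure under the up-rules, down-rules, and one-variable rules of $Q_2$, and the justification of the owned facts at $p$ from the stored facts. Also determine the kinds for which $p$ is an anchor, and update counters that verify adequacy at the end.

By gluing and adequacy, a successful run describes a consistent family. By Lemmas 12 and 13, a successful run exists whenever there is a solution.

The procedure stores polynomially many bits, and each step can be checked in exponential time, given $S$ and the rules. Reachability in its configuration graph is therefore decidable in deterministic exponential time. ∎

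## 6 Final Remarks

Theorem 2 now follows. Emptiness is a special case of both containment and equivalence, and equivalence amounts to two containments. Hardness passes from Boolean to unary queries by adding a **root**-atom. Theorem 8 thus gives all upper bounds, and Theorems 3, 6, and 7 give the lower bounds in (a), (b), and (c). The lower bound in (d) follows from Theorem 1(2), since intersection emptiness for tree automata is EXPTIME-hard [13].

The classification is effective. A regular axis is specified by $c$, $m$, and a finite table, and conditions (A) and (B) of Lemma 5 are then sentences of Presburger arithmetic. For layered axes, the offset sets can be read off, and skewness and tameness are finite checks. Table 1 lists some examples.

**Table 1.** Complexity of containment, equivalence, and emptiness when axes are added to $\tau_{GK}\cup\{\mathbf{child},\mathbf{sib}\}$.

| Added axes | Reason | Complete for |
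|---|---|---|
| none, or cousin, or equal depth parity | tame | EXPTIME |
| $H_{\{0,1\}}$ alone, or $H_{2\mathbb Z}$ alone | tame | EXPTIME |
| $H_{\{0,1\}}$ and $H_{2\mathbb Z}$ together | $2\mathbb Z+G\ne2\mathbb Z$ | coNEXPTIME |
| following-sibling | skew | EXPSPACE |
| $x\ne y$, or following, or document order | (A) | 2EXPTIME |
| descendant, or child-or-self | (B) | 2EXPTIME |

The upper bounds hold for all smaller schemas. The lower bounds for condition (A) and for skew sets use **sib**, and we make no claim about them without it. We also leave open whether the same four classes suffice for MSO-definable relations that depend on labels or have higher arity.

# APPENDIX

## A Eliminating Regular Axes

**Theorem 8, first statement (restated).** *The QCP for $\mathrm{mDatalog}(\tau(\Gamma))$ is in 2EXPTIME.*

*Proof.* By Theorem 1(1), it suffices to translate each query into $\mathrm{mDatalog}(\tau_{GK})$ in exponential time. We simulate automata in the manner of [11].

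View a tree as a binary tree via **fc** and **ns**. Each binary relation of $\tau(\Gamma)$ is MSO-definable, so it is recognised by a fixed bottom-up automaton on trees with two marked nodes [14]. Consider a rule with head $P(x)$ and variable set $V$. A product construction gives an automaton of exponential size, over the alphabet $2^V$, that accepts iff each variable is placed exactly once and all binary atoms hold.

For a transition $(s_1,s_2,U)\to s$, let $\theta$ consist of $\mathbf{fc}(u,u_1)$, $\mathbf{ns}(u,u_2)$, and the unary atoms of the variables in $U$, applied to $u$. Replace the rule by
$$\begin{aligned}
\mathit{In}_s(u)&\leftarrow\theta,\ \mathit{In}_{s_1}(u_1),\ \mathit{In}_{s_2}(u_2)\\
\mathit{Out}_{s_1}(u_1)&\leftarrow\theta,\ \mathit{Out}_s(u),\ \mathit{In}_{s_2}(u_2)\\
\mathit{Out}_{s_2}(u_2)&\leftarrow\theta,\ \mathit{Out}_s(u),\ \mathit{In}_{s_1}(u_1)\\
P(u)&\leftarrow\theta,\ \mathit{Out}_s(u),\ \mathit{In}_{s_1}(u_1),\ \mathit{In}_{s_2}(u_2)\qquad\text{if }x\in U
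\end{aligned}$$
for all transitions, together with $\mathit{Out}_s(u)\leftarrow\mathbf{root}(u)$ for all accepting states $s$. Transitions without $u_1$ use $\mathbf{leaf}(u)$ instead, and transitions without $u_2$ use $\mathbf{ls}(u)$ or $\mathbf{root}(u)$.

By induction, $\mathit{In}_s(u)$ says that the binary subtree at $u$ has a placement that respects the unary atoms and evaluates to $s$. Likewise, $\mathit{Out}_s(u)$ says that the rest of the tree has such a placement leading from $s$ to acceptance. For every interpretation of the old predicates, the new rules therefore derive the same $P$-facts as the old rule. Hence the least fixed points agree on the old predicates. ∎

## B A Normal Form for Layered Axes

**Lemma 9 (restated).** *If all axes in $\Gamma$ are layered, an instance of the QCP can be transformed in exponential time into an equivalent Boolean instance with only up-rules, down-rules, and horizontal rules. There are polynomially many predicates, each rule has polynomial size, and only polynomially many rules have more than one variable. The head predicate of an up-rule heads no other rule.*

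*Proof.* We proceed in four steps. The last one follows the decomposition of rule bodies in [11].

*Step 1: Boolean queries.* If the queries are unary, extend the labels by an optional mark, and replace each query by "some marked node is selected". A counterexample to the new containment has a node selected by the first query only. Conversely, marking just one such node gives a counterexample.

*Step 2: kinship axes.* Let $h\ge1$ bound the parameters $a,b$ of the kinship axes in $\Gamma$. Put a path of $h$ nodes with a new label above the root. Restrict all original variables to nodes with old labels. Replace $\mathbf{root}(x)$ by "the parent of $x$ has the new label", and add to $\mathbf{ls}(x)$ that the parent has an old label. Pass each answer from the old root to the new one, and let $Q_1$ also test that the tree has this form.

All required ancestors now exist, so we may replace $\mathrm{Kin}(a,J,b)(x,y)$ by
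$$\mathbf{child}^a(x',x),\ \mathbf{child}^b(y',y),\ H_J(x',y').$$
Write **ns** and **sib** as $H_J$-atoms. Replace $\mathbf{fc}(x,y)$ by $\mathbf{child}(x,y)$ and the test that $y$ is a first child.

*Step 3: depth axes and connectivity.* In a rule with head $P(x_0)$, disregard the atoms of depth axes. Split the rest into connected components $C_0,\dots,C_k$, counting isolated variables as components. Choose a variable $x_i$ in each $C_i$, with the head variable $x_0$ in $C_0$.

In any match of $C_i$, the depth of each variable differs from that of $x_i$ by a constant that can be read off a spanning tree of $C_i$. Hence the depths of $x_0,\dots,x_k$ modulo $m$ determine the truth of all disregarded atoms.

For each residue $\rho$, introduce a predicate $C_{i,\rho}$ with the rule
$$C_{i,\rho}(x_i)\leftarrow C_i,\ \mathrm{depth}(x_i)\equiv\rho .$$
Introduce also a predicate $E_{i,\rho}$ that is copied from $C_{i,\rho}$ and spread along **child** in both directions. For each tuple of residues that makes the disregarded atoms true, add
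$$P(x)\leftarrow C_{0,\rho_0}(x),\ E_{1,\rho_1}(x),\dots,E_{k,\rho_k}(x).$$
Only these one-variable rules can be exponentially many.

*Step 4: decomposition.* All bodies are now connected. Call the components formed by the $H_J$-atoms of a body its *groups*. Every match sends a group into one list of siblings.

Whenever the body contains $\mathbf{child}(x,y)$ and $\mathbf{child}(x',y')$ with $y,y'$ in one group, identify $x$ with $x'$ and keep just one of the two atoms. This preserves the meaning of the rule. At the end, at most one **child**-atom enters each group.

If these atoms form a directed cycle of groups, the body is unsatisfiable, and we delete the rule. Otherwise they form a tree on the groups. While several groups remain, take a leaf of this tree other than the group of the head variable. Replace it by a horizontal rule, an up- or down-rule, and a unary atom in the adjacent group, using two fresh predicates. What finally remains is a horizontal rule.

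This step adds polynomially many rules and predicates, and every up-rule has a fresh head. ∎
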